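\documentclass[aps,prl,reprint,amsmath,amssymb,floatfix]{revtex4-2}
\usepackage{bm,amsthm,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Sl}{\mathcal{S}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\supp}{\operatorname{supp}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Six Collective Coordinates Make One Slater Determinant Variationally Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Must a variationally complete fermionic ansatz contain an arbitrary function of all the particle positions? We prove that it need not. For any number $N$ of fermions in $d\ge2$ dimensions, a single Slater determinant whose smooth complex orbitals depend on six collective coordinates, each a sum of one-body terms, approximates every fermionic wave function in the energy norm $H^1$. With ten collective coordinates, $d$ determinants suffice in $H^2$, the norm that also controls the variance of the local energy. This determinant count is optimal for large $N$: with fewer determinants the number of collective coordinates must grow linearly with $N$, already for certain ground states with two-body interactions. In $H^3$ and in the uniform norm, the two counts cannot both stay bounded. For the energy and its variance, functions of $d+10$ variables are therefore enough at every particle number. These are representation theorems, and they do not bound the size of a network or the precision it needs.
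\end{abstract}

\maketitle

\textit{Neural quantum states and collective coordinates.}---Most neural quantum states~\cite{CarleoTroyer} for fermions are sums of Slater determinants whose orbitals respond to the other particles~\cite{Luo,Pfau,Hermann}, an idea that goes back to backflow~\cite{Feynman}. The simplest carrier of this response is a collective coordinate, a sum $\sum_j h(x_j)$ of one-body terms such as a density mode~\cite{BohmPines}. In machine learning the same operation is called sum pooling~\cite{Zaheer}, and it couples the one-electron streams of FermiNet~\cite{Pfau}. Calculations commonly keep the number $K$ of determinants and the number $m$ of pooled channels fixed while the particle number $N$ changes. Can such an ansatz be complete for all $N$?

Earlier theorems do not keep both numbers bounded (Table~\ref{tab}). One determinant represents any state if its orbitals are discontinuous functions of the whole configuration~\cite{Pfau,Hutter}. Fermi Sets are uniformly universal with $K\le dN+1$ and $m=2dN+1$~\cite{Fu}. For symmetric functions, $2dN+1$ pooled channels suffice~\cite{Amir}, and uniform approximation by Deep Sets requires a number that grows linearly with $N$~\cite{Wagstaff,Syed}. Carleo and Rossi recently observed that variational calculations only require convergence in the Sobolev spaces $H^1$ and $H^2$, and proved that one or two fixed determinants are then enough~\cite{CR}. Each of their determinants, however, multiplies an unrestricted bosonic function of $dN$ variables, which still contains the many-body problem.

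\begin{table*}[t]
\caption{Numbers of determinants ($K$) and of collective coordinates ($m$) needed for completeness, for $N$ fermions in $d\ge2$ dimensions. The constants $c>0$ depend only on $d$.}
\label{tab}
\begin{ruledtabular}
\begin{tabular}{llll}
Work & Norm & Many-body dependence & Result\\
\hline
Fu~\cite{Fu} & uniform & coefficients depend on $Q$ & $K\le dN+1$, $m=2dN+1$ suffice\\
Carleo and Rossi~\cite{CR} & $H^1$; $H^2$ & arbitrary functions of $dN$ variables & $K=1$; $K\le2$ suffice\\
\hline
\textbf{This work} & $H^1$ & orbitals depend on $Q$ & $\bm{K=1}$, $\bm{m=6}$ suffice\\
 & $H^2$ & orbitals depend on $Q$ & $\bm{K=d}$, $\bm{m=10}$ suffice; $K<d$ needs $K+m\ge cN$\\
 & $H^3$ & orbitals depend on $Q$ & $K+m\ge cN$ needed\\
 & uniform & orbitals depend on $Q$ & $m\ge cN/\log(KN)-d$ needed\\
\end{tabular}
\end{ruledtabular}
\end{table*}

When derivatives are ignored, a discretized configuration can be stored in the digits of one number~\cite{Zaheer}. Devices of this kind give $L^p$ universality of narrow transformers~\cite{Yun,Kajitsuka}, and narrow transformers of unbounded depth are even uniformly universal~\cite{Furuya}. A digit code, however, changes abruptly whenever a particle crosses a cell wall, and this costs kinetic energy. Kolmogorov's superposition theorem~\cite{Kolmogorov} avoids the walls by using several shifted grids, but it takes $2dN+1$ of them and gives no control of derivatives~\cite{LiYangZhang}.

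In this Letter we remove the many-body function. We combine Kolmogorov's grids with the idea, taken from Ref.~\cite{CR}, that sets of high codimension can be cut out at vanishing Sobolev cost. The number of grids then drops from $2dN+1$ to $2s+1$, where $s$ is the Sobolev order. Completeness reduces to the question of how many determinants reproduce a Taylor polynomial of degree $s$, and we answer it for $s=1$ and $s=2$.

\textit{Trial states and main results.}---Throughout, $d\ge2$ and $N\ge2$. We first treat spinless particles, with configuration $X=(x_1,\dots,x_N)\in\R^{dN}$, and write $H^s_-$ for the antisymmetric part of $H^s(\R^{dN})$. Let $\Sl(K,m)$ be the family of functions
\begin{equation}\label{eq:ansatz}
\Psi(X)=\sum_{a=1}^K\det\big[\varphi^a_i(x_j;Q)\big]_{i,j=1}^N,\quad Q=\sum_{j=1}^Nh(x_j),
\end{equation}
with smooth $h:\R^d\to\R^m$ and smooth $\varphi^a_i:\R^{d+m}\to\C$. We also use the fixed determinants of Ref.~\cite{CR}, $\D_a=\det[p_a(x_j)^{i-1}]$ for $a=1,2$. Here $p_1(x)=x^{(1)}+ix^{(2)}$, while $p_2$ is $p_1$ for $d=2$, $x^{(2)}+ix^{(3)}$ for $d=3$, and $x^{(3)}+ix^{(4)}$ for $d\ge4$.

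\begin{theorem}\label{thm:main}
Let $d\ge2$ and $N\ge2$.

(i) Every $\psi\in H^1_-$ is an $H^1$ limit of functions in $\Sl(1,6)$. They can be taken of the form
\begin{equation}\label{eq:one}
\D_1(X)\,R(Q)\prod_jf(x_j;Q).
\end{equation}

(ii) Every $\psi\in H^2_-$ is an $H^2$ limit of functions in $\Sl(d,10)$.

(iii) Every $\psi\in H^2_-$ is also an $H^2$ limit of functions
\begin{equation}\label{eq:pair}
\sum_{a=1}^2\D_a(X)\,R_a(Q)\prod_{i<j}f_a(x_i,x_j;Q),\quad Q\in\R^{10}.
\end{equation}
All factors are smooth and complex valued, $f_a$ is symmetric in its two positions, and the approximants have compact support. The map $h$ can be taken from an explicit family $h_\delta$, indexed by a resolution $\delta$, that depends on neither $\psi$ nor $N$.
\end{theorem}

For a Coulomb Hamiltonian in three dimensions, $H^1_-$ is the form domain and $H^2_-$ the operator domain~\cite{Kato}. Hence the infimum of the energy over $\Sl(1,6)$ is the exact ground-state energy, and $\Sl(3,10)$ approaches every eigenstate with vanishing variance. Parts (i) and (iii) say that the bosonic factors of Ref.~\cite{CR} can be restricted to one-body and two-body products modulated by a few collective coordinates.

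Our Sobolev lower bounds hold for a larger family $\Sl^*(K,m)$, in which the coordinates are computed in sequence from smooth real functions $h_l$:
\begin{equation}\label{eq:deep}
Q_l=\sum_jh_l(x_j;Q_1,\dots,Q_{l-1}),\quad l=1,\dots,m.
\end{equation}
This covers smooth networks of any depth in which particles communicate only through $m$ pooled channels in total.

\begin{theorem}\label{thm:lower}
Let $d\ge2$ and $N\ge2$.

(i) If $K<d$ and
\begin{equation}\label{eq:count}
2d\,(2m+K)<(d-K)^2\lfloor N/2\rfloor,
\end{equation}
then $\Sl^*(K,m)$ is not dense in $H^2_-$. Moreover, let $H=-\Delta+V$, where $V$ is real, permutation symmetric, smooth outside a closed null set, and $\Delta$-bounded with relative bound below one. Suppose that its fermionic ground-state energy is a simple isolated eigenvalue. Then there are real symmetric $U\in C_c^\infty(\R^{2d})$, of arbitrarily small supremum norm, such that for $H+\sum_{i<j}U(x_i,x_j)$ no sequence in $\Sl^*(K,m)\cap H^2$ approaches the ground-state energy with vanishing variance.

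(ii) If $\Sl^*(K,m)$ is dense in $H^3_-$, then with $p=d\lfloor N/3\rfloor$,
\[
(d+1)N^2K+3(p^2+p)\,m\ge p^3 .
\]

(iii) If $\Sl(K,m)$ approximates every smooth compactly supported fermionic function uniformly on compact sets, then $m\ge d\lfloor(N-1)/b\rfloor$, where $b=\lfloor\log_2(2KN^2)\rfloor+1$.
\end{theorem}

Thus, for any fixed $m\ge10$ and all large $N$, the least number of determinants that makes Eq.~\eqref{eq:ansatz} complete in $H^2$ is exactly $d$. We now outline the arguments. Full proofs are in the Supplemental Material.

\textit{Construction of the collective coordinates.}---Cover $\R^d$ by $r=2s+1$ cubic grids of spacing $\delta$, shifted along the diagonal by multiples of $\delta/r$. Grid $\alpha$ supplies two collective coordinates. The \emph{address} $A_\alpha$ receives $2^k$ from a particle in cell $k$, so its binary digits are the occupation numbers. It is smoothed in very thin layers around the walls and is meaningless when a particle lies in such a layer. The \emph{flag} $T_\alpha$ adds up regularized inverse squared distances to the walls, and so reports whether the address can be trusted.

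A given Cartesian coordinate can be near a wall of only one grid. All $r$ flags are therefore large only near a set of codimension $r>2s$, and a cutoff $\chi(Q)$ removes that set at vanishing $H^s$ cost. Elsewhere we average the cell centers read from the reliable addresses, with weights that depend on the flags. The result is a smooth copy $Y_\delta(X)$ of the configuration, accurate to $O(\delta)$, which $Q$ determines up to relabeling.

\textit{The osculation lemma.}---Substituting the copy into a target $F$ approximates its values but not its derivatives. The derivatives must come from the explicit dependence of the orbitals on $x_j$. Suppose that for each reference configuration $Y$ we have a model $G(X;Y)$ with the same Taylor polynomial of degree $s$ as $F$ at $X=Y$. The error $G(X;Y_\delta(X))-F(X)$ is then $O(\delta^{s+1})$. Each derivative costs one inverse power of the distance to the removed set, and $s$ such powers are square integrable in codimension $2s+1$. It follows that
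\begin{equation}
\chi\,G\big(X;Y_\delta(X)\big)\longrightarrow F\quad\text{in }H^s .
\end{equation}
The Taylor coefficients of top degree need only agree approximately, in $L^2$.

\textit{The $H^1$ case.}---By Ref.~\cite{CR} we may take $F=\D_1\phi$ with $\phi$ bosonic. Where $\phi$ is nonzero, it is a product to first order:
\[
\phi(X)\simeq\phi(Y)\prod_j\big[1+(x_j-y_j)\cdot\nabla_j\log\phi(Y)\big].
\]
Multiplying $\D_1$ by a product of one-body factors gives a Slater determinant. The logarithm is singular at the zeros of $\phi$, so we first modify $\phi$ slightly to make it vanish there to infinite order.

\textit{The $H^2$ case.}---The mixed second derivatives of a Slater determinant $S$ have the form
\begin{equation}\label{eq:wick}
\nabla_i\otimes\nabla_jS=S\,\big(\gamma_{ii}\otimes\gamma_{jj}-\gamma_{ji}\otimes\gamma_{ij}\big),\quad i\ne j,
\end{equation}
with vectors $\gamma_{ij}\in\C^d$. The direct term is fixed by the gradient of $S$. The exchange term is a $d\times d$ matrix of rank at most one, and it can be chosen freely and independently for every pair. Any $d\times d$ matrix is a sum of $d$ such terms, so $d$ determinants reproduce all pair correlations at once, whatever $N$ is. With fewer, each pair obeys a constraint. There are of order $N^2$ constraints, whereas each collective coordinate adds only of order $N$ parameters to the mixed Hessian. This gives Eq.~\eqref{eq:count}.

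\textit{Spin.}---Theorem~\ref{thm:main} holds with the same counts at fixed $N_\uparrow$ and $N_\downarrow$, when $h$, the orbitals and the factors also depend on the spin labels. Part (ii) then uses full determinants, whose orbitals have both spin components. Sums of $K$ products $\det_\uparrow\det_\downarrow$ can be dense in $H^2$ only if $K+2m\ge d\min(N_\uparrow,N_\downarrow)$. An advantage of full determinants has also been seen numerically~\cite{Lin}, in a richer architecture.

\textit{Discussion.}---Completeness for the energy and its variance requires neither a growing number of determinants nor a function of a growing number of variables. The functions in Eq.~\eqref{eq:ansatz} can be approximated in $C^2$ on compact sets by ordinary feedforward networks~\cite{Hornik}. In three dimensions, a network with one pooling step, ten pooled channels, three complex determinants and a compactly supported one-body envelope is therefore complete in $H^2$ for every $N$, provided its one-particle layers may grow.

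The theorem does not make the many-body problem easy. The addresses encode an entire discretized configuration, so the orbitals depend on $Q$ in a complicated way over a very large range. We do not claim that six and ten are minimal. The lower bounds concern pooling, and do not apply to networks with pair streams or attention. Indeed, Theorem~\ref{thm:main}(iii) shows that pair factors can replace the third determinant. How few collective coordinates describe physical ground states when their precision is limited remains open.

\onecolumngrid
\clearpage
\begin{center}
{\large\bfseries Supplemental Material}
\end{center}
\setcounter{secnumdepth}{2}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thesubsection}{S\arabic{section}.\arabic{subsection}}

Sections~\ref{sec:notation}--\ref{sec:ddet} prove Theorem~\ref{thm:main}, Sec.~\ref{sec:lower} proves Theorem~\ref{thm:lower}, and Sec.~\ref{sec:spin} treats spin.

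\section{Notation and starting point}\label{sec:notation}

Put $n=dN$, and let $\U\subset\R^n$ be the open set of configurations without collisions. We write $\nabla_j$ for the gradient in particle $j$ and $\nabla^k$ for the tensor of all derivatives of order $k$. Constants denoted $C_0$ depend only on $n$ and $s$. Constants denoted $C$ may also depend on the functions under discussion. Neither kind depends on $\delta$.

We use the following result as an input.

\begin{proposition}[Carleo and Rossi~\cite{CR}]\label{prop:CR}
Let $d\ge2$, and let $\phi_1,\phi_2$ range over the symmetric functions in $C_c^\infty(\U)$. The functions $\D_1\phi_1$ are dense in $H^1_-$, and the functions $\D_1\phi_1+\D_2\phi_2$ are dense in $H^2_-$.
\end{proposition}

This is proved for all $d\ge2$ in Secs.~S5--S8 of the Supplemental Material of Ref.~\cite{CR}. The factors constructed there are supported in $\U$ because they vanish near the common zeros of the determinants used, and these zeros include all collisions.

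Call a smooth function $g(z;Y)$ on $\R^k\times\R^n$, $k\ge0$, \emph{admissible} if it is symmetric in $Y=(y_1,\dots,y_N)$ and vanishes for $Y$ outside a compact subset of $\U$.

\section{The osculation lemma}

\begin{lemma}\label{lem:osc}
Let $s\in\{1,2\}$, $r=2s+1$, and $0<\delta<1$. There is a smooth $h_\delta:\R^d\to\R^{2r}$, depending only on $d,s,\delta$, a cutoff $\chi$ that is a smooth function of $Q=\sum_jh_\delta(x_j)$, and a smooth map $Y_\delta$ from a neighborhood of $\supp\chi\subset\R^n$ to $\R^n$, with the following properties.

(a) If $g$ is admissible and $\delta$ is small enough, there is $\hat g\in C^\infty(\R^k\times\R^{2r})$ with $\hat g(z;Q(X))=g(z;Y_\delta(X))$ for all $z$ and all $X\in\supp\chi$. Each $\hat g(\cdot\,;q)$ is a linear combination of functions $g(\cdot\,;Y)$.

(b) Let $G(X;Y)$ be admissible and $F\in C_c^\infty(\R^n)$. Suppose that for every $Y$ the $X$-derivatives of $G(X;Y)-F(X)$ of orders $0,\dots,s-1$ vanish at $X=Y$. Define the defect $e(Y)=\big|\nabla_X^s[G(X;Y)-F(X)]\big|_{X=Y}$. Then
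\begin{equation}\label{eq:osc}
\limsup_{\delta\to0}\big\|\chi\,G(X;Y_\delta(X))-F\big\|_{H^s}\le C_0\|e\|_{L^2}.
\end{equation}
\end{lemma}

The proof occupies the rest of this section.

\subsection{Addresses and flags}

Set $\eta=\delta^{2s+2}$. For $\alpha=1,\dots,r$ define
\[
\tau_\alpha(t)=\Big[\sin^2\pi\Big(\frac t\delta-\frac\alpha r\Big)+\frac{\eta^2}4\Big]^{-1},\qquad t\in\R.
\]
The hyperplanes $x^{(\mu)}\in\delta(\mathbb Z+\alpha/r)$ divide $\R^d$ into open cubes, the $\alpha$-cells, which we number $k=0,1,2,\dots$. The \emph{core} of a cell consists of its points with $\tau_\alpha(x^{(\mu)})\le3\eta^{-2}$ for all $\mu$. It is a compact subset of the cell, since $\tau_\alpha=4\eta^{-2}$ on the walls. Choose a smooth real $\kappa_\alpha$ on $\R^d$ equal to $2^k$ on the $k$th core. Let $h_\delta$ have the $2r$ components $\kappa_\alpha(x)$ and $\sum_\mu\tau_\alpha(x^{(\mu)})$. The components of $Q$ are then
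\[
A_\alpha(X)=\sum_{j=1}^N\kappa_\alpha(x_j),\qquad T_\alpha(X)=\sum_{\nu=1}^n\tau_\alpha(X_\nu),
\]
where $X_\nu$ runs over all Cartesian coordinates. If $T_\alpha(X)\le3\eta^{-2}$, every particle lies in an $\alpha$-core. In that case let $c_\alpha(X)\in\R^n$ be obtained by moving each particle to the center of its $\alpha$-cell.

Put $u=(\min_\alpha T_\alpha)^{1/2}$. This function is $\delta$-periodic in every coordinate, and $u\ge1$ because $\tau_\alpha\ge4/5$ and $n\ge4$. Fix a smooth $\theta:\R\to[0,1]$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Define
\[
v_\alpha=\prod_{\alpha'\ne\alpha}\theta(T_{\alpha'}/T_\alpha),\qquad
w_\alpha=\frac{v_\alpha}{\sum_{\alpha'}v_{\alpha'}},\qquad
\chi=1-\prod_\alpha\theta(\eta^2T_\alpha).
\]
The denominator is at least $1$, since $v_\alpha=1$ when $T_\alpha$ is the smallest flag. Moreover,
\begin{equation}\label{eq:supports}
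\supp w_\alpha\subset\{T_\alpha\le2u^2\},\qquad
\supp\chi\subset\Sigma:=\{u\le\eta^{-1}\},\qquad
\chi=1\ \text{ where }u^2\le\tfrac12\eta^{-2}.
\end{equation}
On the neighborhood $\{u^2<\frac32\eta^{-2}\}$ of $\Sigma$, each $c_\alpha$ is defined and locally constant near $\supp w_\alpha$. Hence
\[
Y_\delta=\sum_\alpha w_\alpha c_\alpha
\]
is smooth there, and $Z(X):=Y_\delta(X)-X=\sum_\alpha w_\alpha\,(c_\alpha-X)$ satisfies $|Z|\le\sqrt n\,\delta$.

\subsection{Decoding: proof of (a)}

Let $g$ vanish for $Y$ outside the compact set $\mathcal K\subset\U$. Let $\Sigma_0$ be the compact set of points of $\Sigma$ at distance at most $\sqrt n\,\delta$ from $\mathcal K$. For small $\delta$, the particles of any configuration in $\Sigma_0$ are more than $2\sqrt d\,\delta$ apart.

Fix $X_0\in\Sigma_0$, and let $\mathcal J=\{\alpha:T_\alpha(X_0)\le2\eta^{-2}\}$, which is nonempty. Let $\Omega\subset\R^{2r}$ be the open neighborhood of $Q(X_0)$ defined by
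\[
T_\alpha>2\eta^{-2}\quad(\alpha\notin\mathcal J),\qquad\qquad
0<T_\alpha<3\eta^{-2},\quad|A_\alpha-A_\alpha(X_0)|<1\quad(\alpha\in\mathcal J).
\]
Take any $X\in\Sigma$ with $Q(X)\in\Omega$. By \eqref{eq:supports}, $w_\alpha(X)=0$ for $\alpha\notin\mathcal J$. For $\alpha\in\mathcal J$, both $A_\alpha(X)$ and $A_\alpha(X_0)$ are sums of $N$ powers of two. They are integers differing by less than one, so they are equal. The powers in $A_\alpha(X_0)$ are distinct, so this integer has $N$ nonzero binary digits. A sum of $N$ powers with a repetition has fewer. Thus $X$ and $X_0$ occupy the same $\alpha$-cells, with one particle in each.

Each particle of $X$ is therefore within $\sqrt d\,\delta$ of its partner in $X_0$. By the separation of the particles of $X_0$, the partner does not depend on $\alpha\in\mathcal J$. A single permutation then maps $c_\alpha(X_0)$ to $c_\alpha(X)$ for all $\alpha\in\mathcal J$, and the symmetry of $g$ gives
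\[
g(z;Y_\delta(X))=g_\Omega(z;Q(X)),\qquad
g_\Omega(z;A,T):=g\Big(z;\sum_{\alpha\in\mathcal J}w_\alpha(T)\,c_\alpha(X_0)\Big).
\]
The function $g_\Omega$ is smooth on $\R^k\times\Omega$.

Cover the compact set $Q(\Sigma_0)$ by finitely many such sets $\Omega_l$. Choose $\zeta_l\in C_c^\infty(\Omega_l)$ with $\sum_l\zeta_l=1$ on $Q(\Sigma_0)$, and put $\hat g=\sum_l\zeta_l\,g_{\Omega_l}$. For every $X\in\Sigma$,
\[
\hat g(z;Q(X))=\sum_l\zeta_l(Q(X))\;g(z;Y_\delta(X)).
\]
If $X\in\Sigma_0$, the sum of the $\zeta_l$ is $1$. Otherwise $Y_\delta(X)\notin\mathcal K$, and $g(z;Y_\delta(X))=0$. This proves (a).

\subsection{Derivative and volume bounds}

Direct differentiation gives $|\tau_\alpha^{(k)}|\le C_0\delta^{-k}\tau_\alpha^{1+k/2}$ for $k=1,2$, and hence
\[
|\nabla^k\log T_\alpha|\le C_0\big(T_\alpha^{1/2}/\delta\big)^k .
\]
On $\supp v_\alpha$, a factor $\theta(T_{\alpha'}/T_\alpha)$ has nonzero derivatives only if $T_{\alpha'}\le T_\alpha\le2u^2$. Therefore $|\nabla^kw_\alpha|\le C_0(u/\delta)^k$. Similarly $|\nabla^k\chi|\le C_0(\eta\delta)^{-k}$, and these derivatives vanish unless $u^2\ge\frac12\eta^{-2}$. Using $u\ge1$, we obtain on $\Sigma$
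\begin{equation}\label{eq:deriv}
|\nabla^k\chi|\le C_0(u/\delta)^k,\qquad|\nabla^kZ|\le C_0\,\delta\,(u/\delta)^k,\qquad0\le k\le s.
\end{equation}

Suppose $u(X)>\lambda\ge r\sqrt n$. For each $\alpha$, some coordinate has $\tau_\alpha(X_\nu)>\lambda^2/n$. Then the distance from $X_\nu/\delta$ to $\mathbb Z+\alpha/r$ is less than $\sqrt n/(2\lambda)\le1/(2r)$, so different $\alpha$ require different coordinates. In any period cube $\Pi$ it follows that
\begin{equation}\label{eq:tail}
|\Pi\cap\{u>\lambda\}|\le C_0\lambda^{-r}|\Pi|.
\end{equation}
After enlarging $C_0$, this holds for all $\lambda>0$. Since $r>2s$, the mean of $u^{2s}$ over $\Pi$ is at most $C_0$. Summing over period cubes gives, for every continuous compactly supported $\rho\ge0$,
\begin{equation}\label{eq:mean}
\limsup_{\delta\to0}\int\rho\,u^{2s}\,dX\le C_0\int\rho\,dX .
\end{equation}

\subsection{The error estimate: proof of (b)}

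Put $E(X,Z)=G(X;X+Z)-F(X)$. The error in \eqref{eq:osc} equals $\chi\,E(X,Z(X))-(1-\chi)F$. By \eqref{eq:supports} and \eqref{eq:tail},
\[
\|(1-\chi)F\|_{H^s}^2\le C(\eta\delta)^{-2s}\eta^r=C\delta^2 .
\]

For $|Z|\le1$, $E$ vanishes when $X$ is outside a fixed ball. Taylor expansion of $G(\cdot\,;Y)-F$ about $Y=X+Z$ shows that $\nabla_Z^bE(X,0)=0$ for $b<s$ and that $|\nabla_Z^sE(X,0)|=e(X)$. Hence, for $a,b\le s$,
\[
|\nabla_X^a\nabla_Z^bE|\le C|Z|^{s-b},\qquad
|\nabla_Z^bE|\le C_0\,e(X)\,|Z|^{s-b}+C|Z|^{s+1-b}.
\]
A derivative of order $k\le s$ of $\chi\,E(X,Z(X))$ is a sum of at most $C_0$ terms
\[
\nabla^{k_0}\chi\cdot\nabla_X^a\nabla_Z^bE\cdot\nabla^{k_1}Z\cdots\nabla^{k_b}Z,\qquad a+k_0+k_1+\dots+k_b=k,\quad b\le k.
\]
By \eqref{eq:deriv}, each term is at most $C\delta^s(u/\delta)^{k-a}$. If $k-a<s$, this is at most $C\delta u^s$. In the remaining case $k=s$ and $a=0$, and the second bound on $E$ gives $(C_0e+C\delta)\,u^s$. Squaring and applying \eqref{eq:mean} proves \eqref{eq:osc}. \qed

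\section{Reduction to flat bosonic factors}

Call $\phi\in C_c^\infty(\U)$ \emph{flat} if $|\nabla^k\phi|\le C_{k,\lambda}|\phi|^{1-\lambda}$ for all $k\ge1$ and all $0<\lambda<1$.

\begin{lemma}\label{lem:flat}
(a) Let $\phi$ be flat and $\lambda>0$. Let $P$ be a polynomial in $\phi/|\phi|$, in the ratios (partial derivative of $\phi$)$/\phi$ of any order, and in their conjugates. Then $|\phi|^\lambda P$, extended by zero to $\{\phi=0\}$, is smooth.

(b) Given symmetric $\phi_1,\phi_2\in C_c^\infty(\U)$, there is a symmetric open set $O$, with compact closure in $\U$, such that each $\phi_a$ is an $H^2$ limit of symmetric flat functions that vanish outside $O$ and are nonzero almost everywhere in $O$.
\end{lemma}

\begin{proof}
(a) On $\{\phi\ne0\}$, the derivatives of $|\phi|^\lambda P$ are expressions of the same type. By flatness, each such expression is $O(|\phi|^{\lambda/2})$. At a zero of $\phi$ all derivatives of $\phi$ vanish, so $|\phi|^{\lambda/2}$ decays faster than any power of the distance to that zero. Each extended expression is therefore differentiable there with zero derivative. Induction on the order gives smoothness.

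(b) Choose a symmetric $\sigma\in C_c^\infty(\U)$ with $0\le\sigma\le1$ and $\sigma=1$ on both supports. Put $O=\{\sigma>0\}$, and let $B=e^{1-1/\sigma}$ on $O$ and $B=0$ elsewhere. Then $B$ is flat, since $|\nabla^kB|\le C_k\sigma^{-2k}B$ on $O$. Write $\phi$ for either $\phi_a$, so that $\phi=B\phi$. By Sard's theorem, $\phi:\R^n\to\C\cong\R^2$ has regular values $z$ arbitrarily close to $0$, so it suffices to approximate $B(\phi-z)$ for such a $z$.

For $0<\epsilon<1$ and $w\in\C$, define
\[
\Theta_\epsilon(w)=w\,e^{-v},\qquad v=\epsilon|w|^{-\epsilon},\qquad\Theta_\epsilon(0)=0.
\]
As $w\to0$, $e^{-\lambda v}$ decays faster than any power of $|w|$. Hence $\Theta_\epsilon$ is smooth and satisfies the flatness inequalities on bounded sets. As $\epsilon\to0$, $\Theta_\epsilon-w$ and its gradient tend to zero for $w\ne0$ and stay locally bounded. Also $|\nabla^2\Theta_\epsilon|\le C\epsilon(v+v^2)e^{-v}/|w|$, so
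\[
\int_\C|\nabla^2\Theta_\epsilon|^2\le C\epsilon\int_0^\infty(v+v^2)^2e^{-2v}\,\frac{dv}v\longrightarrow0 .
\]
Thus $\Theta_\epsilon\to w$ in $H^2_{\rm loc}(\C)$, and the convergence is smooth away from $0$. This is a variant of the logarithmic cutoff of Ref.~\cite{CR}.

Near each point of $\{\phi=z\}$, the real and imaginary parts of $\phi$ belong to a smooth coordinate system. Consequently $B\,\Theta_\epsilon(\phi-z)\to B(\phi-z)$ in $H^2$. These functions are symmetric, and they are flat by the chain and product rules. Their zero set in $O$ is the null set $O\cap\{\phi=z\}$.
\end{proof}

By Proposition~\ref{prop:CR} and Lemma~\ref{lem:flat}(b), it suffices to approximate $F=\D_1\phi_1$ in $H^1$ and $F=\D_1\phi_1+\D_2\phi_2$ in $H^2$, where the $\phi_a$ are symmetric, flat, zero outside $O$, and nonzero almost everywhere in $O$. We fix such functions. We also fix $\beta\in C_c^\infty(\R^d)$, equal to $1$ near $0$ and supported in a ball about $0$ whose radius is less than every interparticle distance on $\overline O$.

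\section{One-body factors in $H^1$ and pair factors in $H^2$}\label{sec:products}

Let $\phi$ be a constant multiple of one of the $\phi_a$, and put $\lambda=N^{-2}$. Where $\phi(Y)\ne0$, write $L_j=\nabla_j\log\phi(Y)$ and $L_{ij}=\nabla_i\otimes\nabla_j\log\phi(Y)$. Define
\[
f(x;Y)=|\phi(Y)|^\lambda\Big[1+\sum_j\beta(x-y_j)\,L_j\cdot(x-y_j)\Big],\qquad
R(Y)=\phi(Y)\,|\phi(Y)|^{-N\lambda},
\]
and set both to zero where $\phi(Y)=0$. They are admissible by Lemma~\ref{lem:flat}(a), since $N\lambda<1$. For $X$ near $Y$ and $\phi(Y)\ne0$,
\begin{equation}\label{eq:first}
R(Y)\prod_jf(x_j;Y)=\phi(Y)\prod_j\big[1+L_j\cdot(x_j-y_j)\big]=\phi(X)+O(|X-Y|^2).
\end{equation}
The first and last expressions also agree to this order when $\phi(Y)=0$, by flatness.

Take $\phi=\phi_1$ and $G(X;Y)=\D_1(X)R(Y)\prod_jf(x_j;Y)$. Lemma~\ref{lem:osc} applies with $s=1$ and $e=0$, and gives
\[
\D_1(X)\,\chi\,\hat R(Q)\prod_j\hat f(x_j;Q)=\chi\,G(X;Y_\delta(X))\longrightarrow F\quad\text{in }H^1,\qquad Q\in\R^6 .
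\]
These functions have compact support and are of the form \eqref{eq:one}. Each is the determinant of the orbitals $p_1(x)^{i-1}\hat f(x;Q)$, with $\chi\hat R$ absorbed in the first orbital. This proves Theorem~\ref{thm:main}(i).

For second order, put $\ell_i(z)=L_i\cdot z+\frac12z\cdot L_{ii}z$ and
\[
t_{ij}(x,x')=\frac{\ell_i(x-y_i)+\ell_j(x'-y_j)}{N-1}+(x-y_i)\cdot L_{ij}(x'-y_j),\qquad i\ne j .
\]
Then $\sum_{i<j}t_{ij}(x_i,x_j)$ is the Taylor polynomial of degree two of $\log[\phi(X)/\phi(Y)]$ at $Y$. Define the admissible functions
\[
f_*(x,x';Y)=|\phi(Y)|^\lambda\Big[1+\sum_{i\ne j}\beta(x-y_i)\beta(x'-y_j)\big(t_{ij}+\tfrac12t_{ij}^2\big)\Big],\qquad
R_*(Y)=\phi(Y)\,|\phi(Y)|^{-\binom N2\lambda}.
\]
The first is symmetric in $x,x'$. Since $1+t+t^2/2=e^t+O(t^3)$,
\[
R_*(Y)\prod_{i<j}f_*(x_i,x_j;Y)=\phi(X)+O(|X-Y|^3).
\]
Do this for $\phi_1$ and $\phi_2$, multiply by $\D_1$ and $\D_2$, and add. Lemma~\ref{lem:osc} with $s=2$ and $e=0$ proves Theorem~\ref{thm:main}(iii). The last sentence of Lemma~\ref{lem:osc}(a) shows that the decoded pair factors remain symmetric.

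\section{$d$ determinants in $H^2$}\label{sec:ddet}

\subsection{The second derivatives of a determinant}

Write a Slater determinant as $S(X)=\det[\bm\varphi(x_1),\dots,\bm\varphi(x_N)]$, where $\bm\varphi(x)\in\C^N$ is the column of orbitals. If $S(Y)\ne0$, the columns $\bm\varphi(y_i)$ form a basis, and we can expand
\begin{equation}\label{eq:gamma}
\bm\varphi(y_j+z)=\sum_i\Big(\delta_{ij}+\gamma_{ij}\cdot z+\tfrac12z\cdot\Gamma_{ij}z\Big)\bm\varphi(y_i)+O(|z|^3),
\end{equation}
with $\gamma_{ij}\in\C^d$ and symmetric $\Gamma_{ij}\in\C^{d\times d}$. By multilinearity, at $X=Y$,
\begin{equation}\label{eq:jets}
\nabla_jS=S\gamma_{jj},\qquad
\nabla_j\otimes\nabla_jS=S\,\Gamma_{jj},\qquad
\nabla_i\otimes\nabla_jS=S\,(\gamma_{ii}\otimes\gamma_{jj}-\gamma_{ji}\otimes\gamma_{ij})\quad(i\ne j).
\end{equation}

\subsection{Matching the Hessian}

Split $F=\sum_{a=1}^dF_a$, with $F_1=\D_1\phi_1$ and $F_a=\D_2\phi_2/(d-1)$ for $a\ge2$. Equation~\eqref{eq:first} supplies admissible columns $\bm\varphi^a(x;Y)$ whose determinant has the same value and gradient as $F_a$ at $X=Y$, for every $Y$. The sum of these $d$ determinants satisfies the hypothesis of Lemma~\ref{lem:osc}(b) with $s=2$. Its defect $e_0$ is bounded and vanishes outside $O$. We now alter the orbitals to make the defect small.

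Let $O'$ be the set of $Y\in O$ at which all $F_a(Y)$ are nonzero and the first coordinates $y_j^{(1)}$ are distinct. It is open, symmetric, and of full measure in $O$. On $O'$, Eq.~\eqref{eq:gamma} defines smooth coefficients $\gamma^a_{ij}(Y)$ and $\Gamma^a_{ij}(Y)$. For each pair with $y_i^{(1)}<y_j^{(1)}$, put
\[
M_{ij}=\sum_{a=1}^dF_a\,\gamma^a_{ii}\otimes\gamma^a_{jj}-\nabla_i\otimes\nabla_jF,\qquad
\tilde\gamma^a_{ji}=\bm e_a,\qquad
\tilde\gamma^a_{ij}=\frac{M_{ij}^{\mathsf T}\bm e_a}{F_a},
\]
where $\bm e_1,\dots,\bm e_d$ is the standard basis of $\R^d$. Then $\sum_aF_a\,\tilde\gamma^a_{ji}\otimes\tilde\gamma^a_{ij}=M_{ij}$. Complete the definition by
\[
\tilde\gamma^a_{jj}=\gamma^a_{jj},\qquad
\tilde\Gamma^a_{jj}=\frac{\nabla_j\otimes\nabla_jF_a}{F_a},\qquad
\tilde\Gamma^a_{ij}=\Gamma^a_{ij}\quad(i\ne j).
\]
For a symmetric $\omega\in C_c^\infty(O')$ with $0\le\omega\le1$, and with $z_j=x-y_j$, set
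\[
\tilde{\bm\varphi}^a(x;Y)=\bm\varphi^a(x;Y)+\omega(Y)\sum_{i,j}\beta(z_j)\Big[(\tilde\gamma^a_{ij}-\gamma^a_{ij})\cdot z_j+\tfrac12z_j\cdot(\tilde\Gamma^a_{ij}-\Gamma^a_{ij})z_j\Big]\bm\varphi^a(y_i;Y).
\]
Relabeling $Y$ only permutes the indices of the coefficients, because the sign of the permutation cancels in the quotients by $F_a$. The new orbitals are therefore admissible.

Let $G$ be the sum of the $d$ new determinants, and let $e$ be its defect. The columns at the points $y_j$ and the coefficients $\gamma^a_{jj}$ are unchanged, so $G$ still matches the value and gradient of $F$ at every $Y$. By \eqref{eq:jets}, $e=0$ where $\omega=1$. Clearly $e=e_0$ where $\omega=0$.

Given $\epsilon>0$, choose a symmetric open $O''$, with compact closure in $O'$, such that $\|e_0\|_{L^2(O\setminus O'')}<\epsilon$. The defect involves no derivatives of $\omega$, so on $O''$ it has a bound independent of $\omega$. Choose $\omega\in C_c^\infty(O'')$ equal to $1$ outside a subset of $O''$ of sufficiently small measure. Then $\|e\|_{L^2}<2\epsilon$.

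Apply Lemma~\ref{lem:osc}(a) to each orbital, and absorb $\chi$ in one orbital of each determinant. This shows that $\chi\,G(X;Y_\delta(X))\in\Sl(d,10)$. By Lemma~\ref{lem:osc}(b), its $H^2$ distance from $F$ is below $3C_0\epsilon$ for small $\delta$. Since $C_0$ does not depend on $G$, Theorem~\ref{thm:main}(ii) follows. \qed

\section{Lower bounds}\label{sec:lower}

Let $\Psi\in\Sl^*(K,m)$ and fix a point $X_0$. Let $\Psi_0$ be the ordinary sum of $K$ Slater determinants obtained by freezing $Q$ at $Q(X_0)$.

\begin{lemma}\label{lem:freeze}
Let $\xi_1,\dots,\xi_k\in\R^n$ displace pairwise disjoint sets of particles, and let each be orthogonal to all the $\nabla Q_l(X_0)$. Then $\partial_{\xi_1}\cdots\partial_{\xi_k}(\Psi-\Psi_0)(X_0)=0$.
\end{lemma}

\begin{proof}
Put $X=X_0+\sum_\nu t_\nu\xi_\nu$, and work with Taylor series in $t$ modulo $t_1^2,\dots,t_k^2$. We show by induction that every $Q_l$ is constant. If $Q_1,\dots,Q_{l-1}$ are constant, Eq.~\eqref{eq:deep} makes $Q_l$ a sum of functions of one $t_\nu$ each. It is therefore affine, and its linear terms vanish by hypothesis. Hence $\Psi$ and $\Psi_0$ have the same coefficient of $t_1\cdots t_k$.
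\end{proof}

\subsection{The bound in $H^2$}

Choose disjoint sets $I,I'$ of $M=\lfloor N/2\rfloor$ particles. Let $\mathcal B[\Psi](X)$ be the $dM\times dM$ matrix with blocks $\nabla_i\otimes\nabla_j\Psi$, for $i\in I$ and $j\in I'$. Let $\V$ be the Zariski closure of the set of sums $\mathcal B_1+\mathcal B_2$ in which every $d\times d$ block of $\mathcal B_1$ has rank at most $K$, and $\mathcal B_2$ has rank at most $2m+K$. We claim that
\begin{equation}\label{eq:variety}
\mathcal B[\Psi](X_0)\in\V\qquad\text{for all }\Psi\in\Sl^*(K,m)\text{ and all }X_0 .
\end{equation}

By Lemma~\ref{lem:freeze}, the bilinear form $\mathcal B[\Psi-\Psi_0](X_0)$ vanishes on a product of two subspaces of codimension at most $m$. Its rank is therefore at most $2m$. If no determinant in $\Psi_0$ vanishes at $X_0$, then by \eqref{eq:jets} each contributes a direct term of total rank at most one and an exchange term whose blocks have rank at most one. This proves \eqref{eq:variety} in that case. In general, $\mathcal B[\Psi_0](X_0)$ is a polynomial in the entries of the orbital matrices and their first derivatives. Invertible matrices are dense and $\V$ is closed, so \eqref{eq:variety} always holds.

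For $K<d$,
\[
\dim_\C\V\le M^2\big[d^2-(d-K)^2\big]+2dM(2m+K),
\]
which is less than $d^2M^2$ under \eqref{eq:count}. So $\V$ is a proper algebraic subset.

A sequence converging in $H^2$ has a subsequence whose second derivatives converge almost everywhere. Hence any $H^2$ limit $\psi$ of functions in $\Sl^*(K,m)$ has $\mathcal B[\psi]\in\V$ almost everywhere, and therefore at every point near which $\psi$ is $C^2$. At a collision-free point, a smooth compactly supported fermionic function can have any prescribed Taylor polynomial: multiply the polynomial by a narrow bump and antisymmetrize. This proves the first assertion of Theorem~\ref{thm:lower}(i).

\subsection{Ground states with two-body interactions}

Let $\psi_0$ be the real normalized ground state of $H$, with energy $E_0$ and spectral gap $\Lambda>0$. Choose $Y\in\U$ such that $V$ is smooth near $Y$ and $\psi_0(Y)\ne0$. By elliptic regularity $\psi_0$ is smooth there. A proper algebraic set contains no open set of real matrices. There are thus arbitrarily small real matrices $P=(P_{ij})_{i\in I,j\in I'}$ with
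\begin{equation}\label{eq:outside}
\mathcal B[\psi_0](Y)+\psi_0(Y)P\notin\V .
\end{equation}
With a real bump $\beta$ equal to $1$ near $0$, define for small $\epsilon$
\[
g_\epsilon(x,x')=\sum_{i\in I,\,j\in I'}\beta\Big(\frac{x-y_i}\epsilon\Big)\beta\Big(\frac{x'-y_j}\epsilon\Big)(x-y_i)\cdot P_{ij}(x'-y_j)+(x\leftrightarrow x'),\qquad
J_\epsilon=\sum_{k<l}g_\epsilon(x_k,x_l).
\]
Then $|\nabla^kJ_\epsilon|\le C|P|\epsilon^{2-k}$ for $k=0,1,2$, with $C$ independent of $P$ and $\epsilon$. At $Y$ we have $J_\epsilon=0$, $\nabla J_\epsilon=0$, and $\mathcal B[J_\epsilon]=P$. Take $U=(\Delta_x+\Delta_{x'})g_\epsilon$, so that $\|U\|_\infty\le C|P|$ and the perturbed Hamiltonian is $H_\epsilon=H+\Delta J_\epsilon$.

Choose $P$ small enough that $\|\Delta J_\epsilon\|_\infty\le\Lambda/4$. By the min-max principle, $H_\epsilon$ has a simple ground state $\psi_\epsilon$ of energy $E_\epsilon$, and the rest of its spectrum is at least $E_0+3\Lambda/4$. Dominated convergence gives $\|(H_\epsilon-E_0)\psi_0\|_2\to0$ as $\epsilon\to0$. Hence $E_\epsilon\to E_0$ and, with suitable phases, $\psi_\epsilon\to\psi_0$ in $L^2$.

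We now factor out $e^{J_\epsilon}$, as in the usual treatment of Jastrow factors. The function $\tilde\psi_\epsilon=e^{-J_\epsilon}\psi_\epsilon$ also tends to $\psi_0$ in $L^2$, and it solves
\[
-\Delta\tilde\psi_\epsilon-2\nabla J_\epsilon\cdot\nabla\tilde\psi_\epsilon+\big(V-|\nabla J_\epsilon|^2-E_\epsilon\big)\tilde\psi_\epsilon=0 .
\]
Near $Y$ the coefficients are bounded and Lipschitz uniformly in $\epsilon$. The local boundedness and interior Schauder estimates~\cite{GT} bound $\tilde\psi_\epsilon$ uniformly in $C^{2,1/2}$ on a ball about $Y$. By compactness, $\tilde\psi_\epsilon\to\psi_0$ in $C^2$ on a smaller ball. Thus $\mathcal B[\psi_\epsilon](Y)$ tends to the matrix in \eqref{eq:outside}, and lies outside $\V$ for small $\epsilon$. For such $\epsilon$, $\psi_\epsilon$ is not an $H^2$ limit of functions in $\Sl^*(K,m)$.

Finally, suppose that normalized $\Psi_k\in\Sl^*(K,m)\cap H^2$ had energies tending to $E_\epsilon$ and variances tending to zero. Then $\|(H_\epsilon-E_\epsilon)\Psi_k\|_2\to0$. Because of the gap, $\Psi_k$ would converge to $\psi_\epsilon$, up to phases, in the graph norm of $H_\epsilon$. That norm is equivalent to the $H^2$ norm by the relative bound on $V$. This contradiction completes the proof of Theorem~\ref{thm:lower}(i). \qed

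\subsection{The bound in $H^3$}

Choose three disjoint sets of $\lfloor N/3\rfloor$ particles, and consider the $p\times p\times p$ tensor of third derivatives with one derivative in each set. For $\Psi_0$, this tensor is a fixed polynomial in the values and gradients of $KN$ orbitals at $N$ points, that is, in $(d+1)N^2K$ complex numbers. For $\Psi-\Psi_0$, Lemma~\ref{lem:freeze} shows that it vanishes on a product of three subspaces of codimension at most $m$. It is then a sum of $3m$ products of a vector and a matrix, $m$ for each position of the vector, which involve $3m(p+p^2)$ further numbers.

If the total is less than $p^3$, the tensor of $\Psi$ lies at every point in one fixed proper algebraic set. Almost-everywhere convergence of a subsequence then excludes density, exactly as in $H^2$. This proves Theorem~\ref{thm:lower}(ii). \qed

\subsection{The bound in the uniform norm}

We use the Borsuk--Ulam theorem, as was done for Deep Sets in Ref.~\cite{Wagstaff}. Put $k=\lfloor(N-1)/b\rfloor$ and suppose $m<dk$. Confine the particles to well-separated cubes $y_j+[-1,1]^d$. Form $b$ groups of $k$ particles, and let $t^\nu\in[-1,1]^{dk}$ be the displacement of group $\nu$. Reserve one further particle as a selector, and hold any others fixed.

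Consider sums of $K$ determinants in which the columns of group $\nu$ depend only on a sign $\varepsilon_\nu=\pm1$ and the remaining columns are constant. Their $2^b$ values are fixed polynomials in at most $2KN^2<2^b$ numbers. The closure $\mathcal W$ of the set of such value tables is thus a proper subset of $\C^{2^b}$, and it is invariant under flipping any $\varepsilon_\nu$. Choose a multilinear polynomial $P$ whose table on $\{\pm1\}^b$ is at maximum-norm distance $\rho>0$ from $\mathcal W$.

Assign a different position of the selector to each list $(l_1,\dots,l_b)\in\{1,\dots,dk\}^b$. Let $F$ be a smooth compactly supported fermionic function that equals $P(t^1_{l_1},\dots,t^b_{l_b})$ when the selector is at that position.

Now take any $\Psi\in\Sl(K,m)$. Since $m<dk$, the Borsuk--Ulam theorem gives, for each $\nu$, a point $t^\nu$ on the boundary of $[-1,1]^{dk}$ such that group $\nu$ makes the same contribution to $Q$ at $t^\nu$ and at $-t^\nu$. Choose $l_\nu$ with $|t^\nu_{l_\nu}|=1$, and place the selector accordingly. On the $2^b$ configurations $(\varepsilon_1t^1,\dots,\varepsilon_bt^b)$, $Q$ is constant, so the table of $\Psi$ lies in $\mathcal W$. The table of $F$ is that of $P$ up to flips. Hence $|\Psi-F|\ge\rho$ at one of these configurations. This proves Theorem~\ref{thm:lower}(iii). \qed

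\section{The spinful case}\label{sec:spin}

Give each particle a fixed spin label, and require antisymmetry within each species. Let $\U$ exclude only collisions of equal spins. Reference~\cite{CR} extends Proposition~\ref{prop:CR} to this case, with $\D_a$ the product of the determinants of the two species. Such a product is itself a Slater determinant of spin orbitals.

Two changes adapt our proof. In the address, the $k$th core receives the value $2^{2k}$ for spin up and $2^{2k+1}$ for spin down, so that decoding matches particles of the same spin. Only those need to be separated. In Secs.~\ref{sec:products} and~\ref{sec:ddet}, each factor $\beta(x-y_j)$ is set to zero unless $x$ carries the spin of particle $j$. All other steps of the proof of Theorem~\ref{thm:main} are unchanged.

For a sum of $K$ spin-factorized products, let $I$ and $I'$ be the two species. With $Q$ frozen, a product $S^\uparrow S^\downarrow$ contributes $\nabla S^\uparrow\otimes\nabla S^\downarrow$ to $\mathcal B$, which has rank at most one. Lemma~\ref{lem:freeze} then gives $\operatorname{rank}\mathcal B[\Psi]\le K+2m$ at every point, and this bound passes to $H^2$ limits almost everywhere. Density therefore requires $K+2m\ge d\min(N_\uparrow,N_\downarrow)$.

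\end{document}
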